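# On the lexical ambiguity needed to infer NL Lambek grammars from generalized functor-argument data

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm *RGC* of Béchet and Foret learns rigid product-free non-associative Lambek (*NL*) grammars from generalized functor-argument structures. It runs in polynomial time, but its output contains unsolved constraints. We ask how many types per word are needed to generate a sample of size $n$ with an ordinary *NL* grammar instead. When the alphabet is part of the input, finding such a grammar with $k$ types per word is NP-hard even if a rigid one exists. This holds for every constant $k$ and for $k=(\log n)^{1/2-\varepsilon}$. The bound is optimal up to the exponent of the logarithm: whenever *RGC* succeeds, a grammar with $O(\log^7 n)$ types per word, written with shared subtypes, can be computed in polynomial time. Some samples on which *RGC* succeeds need $\Omega(\log n/\log\log n)$ types per word, whatever the running time.

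**Keywords** GRAMMATICAL INFERENCE, NON-ASSOCIATIVE LAMBEK CALCULUS, LEXICAL AMBIGUITY, CONSISTENT LEARNING, HARDNESS OF APPROXIMATION

## 1.1 Introduction and background

For classical (*AB*) categorial grammars, unification finds a rigid grammar for a set of functor-argument structures whenever there is one (Buszkowski and Penn (1990), Kanazawa (1998)). Béchet and Foret (2005a) extend this method to *NL* with their algorithm *RGC*, which returns a grammar with variables and derivability constraints. One would like an equally efficient algorithm that returns an ordinary grammar, perhaps with a few more types per word. We determine, up to a polynomial, how many types per word this requires.

**Learning.** In the model of Gold (1967), a learner reads an enumeration of a language, and its conjectures must stabilize on a grammar for that language. The learner is *consistent* if each conjecture generates the examples read so far. It is *polynomial* if each conjecture is computed in time polynomial in the total size of these examples.

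**Categorial grammars.** Types are built from primitive types, among them $S$, with $/$ and $\backslash$. A grammar gives each word a finite set of types. It is *$k$-valued* if these sets have at most $k$ elements, and *rigid* if it is 1-valued. We use the calculus *NL* of Lambek (1961), without product. Antecedents are nonempty binary trees of types. The calculus consists of the axioms $A\vdash A$, the cut rule, the rules

$$\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\ /R\qquad\qquad \frac{\Gamma\vdash A\qquad \Theta[B]\vdash C}{\Theta[(B/A,\Gamma)]\vdash C}\ /L$$

and their mirror images for $\backslash$. As is usual with unification, algorithms store types with shared subtypes.

**Complexity of learning categorial grammars.** Rigid and $k$-valued *NL* grammars are learnable from generalized functor-argument structures (Béchet and Foret (2003)). The $k$-valued *NL* languages form a strict hierarchy (Béchet and Foret (2005b)). That theorem concerns the exact generation of a language, whereas a grammar for a sample may overgenerate.

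The closest lower bounds concern *AB* grammars. Consistent learning of the $k$-valued class is NP-hard for $k\ge2$ (Costa Florêncio (2001)), and Costa Florêncio and Fernau (2012) give parameterized refinements. There the conjectures must stay in the target class, and the rigid case is easy. Here the target is rigid and the conjectures may be much more ambiguous. The question is thus of the kind studied for automata by Pitt and Warmuth (1993).

**Results.** For a sample $D$ with $n$ word occurrences, let $\kappa(D)$ be the least $k$ such that some $k$-valued *NL* grammar generates every member of $D$.

- It is NP-hard to distinguish $\kappa(D)=1$ from $\kappa(D)>(\log n)^{1/2-\varepsilon}$, the alphabet being part of the input (Theorem 13).
- A grammar for $D$ with $\kappa(D)\cdot O(\log^7n)$ types per word can be computed in polynomial time. If *RGC* succeeds on $D$, then $O(\log^7n)$ types suffice (Theorem 6).
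- There are samples over two words on which *RGC* succeeds and $\kappa(D)=\Omega(\log n/\log\log n)$ (Theorem 10).

Unless P = NP, the ambiguity needed by a consistent polynomial learner of rigid grammars over arbitrary alphabets is therefore $(\log n)^{\Theta(1)}$, if its conjectures are ordinary *NL* grammars (Corollary 14).

**Organization of the paper.** Section 1.2 replaces derivability by computations in a partial algebra. Section 1.3 presents the algorithm. Section 1.4 builds samples that need many types. Section 1.5 uses the same tools to prove hardness. Section 1.6 contains final remarks.

## 1.2 *FA* structures and their values

### 1.2.1 *FA* structures

An *FA structure* is a word, or $/_{e^+}(F,F')$, or $\backslash_{e^+}(F',F)$, where the *functor* $F$ and the *argument* $F'$ are *FA* structures. A grammar gives types to structures through the generalized elimination rules

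$$\frac{A/B\qquad C}{A}\ /_{e^+}\qquad\qquad\frac{C\qquad B\backslash A}{A}\ \backslash_{e^+}\qquad\qquad\text{provided that } C\vdash B \text{ in } NL .$$

It *generates* the structures that receive the type $S$. A *sample* is a finite nonempty set of structures, and its *size* is its total number of leaves.

Each structure is uniquely obtained by applying a word $w$ to successive arguments $F_1,\dots,F_j$, with $j\ge0$, in directions $d_1,\dots,d_j\in\{/,\backslash\}$. We write it $w(d_1F_1,\dots,d_jF_j)$, and an omitted direction means $/$. The word $w$ is its *head* and $d_1\cdots d_j$ is its *pattern*. A *phrase* of a sample is a member of the sample or an occurrence of an argument in a member.

We write $A|_dB$ for $A/B$ when $d$ is $/$, and for $B\backslash A$ when $d$ is $\backslash$.

### 1.2.2 Values

Foret (2003) relates joins of *NL* types to rewriting in quasigroups. The next two lemmas adapt that idea. We prove them because we need joins without product.

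A *value* is a type with no subtype of the form $C/(A\backslash C)$ or $(C/B)\backslash C$. The value $[A]$ of a type is defined by $[A]=A$ for primitive $A$, and

$$[C/B]=\begin{cases}\alpha&\text{if }[B]=\alpha\backslash[C]\\ [C]/[B]&\text{otherwise,}\end{cases}\qquad [A\backslash C]=\begin{cases}\beta&\text{if }[A]=[C]/\beta\\ [A]\backslash[C]&\text{otherwise.}\end{cases}$$

For values, put $\alpha\cdot\beta=\gamma$ if $\alpha=\gamma/\beta$ or $\beta=\alpha\backslash\gamma$. The two cases exclude each other by length, so this is a partial operation. The definitions give

$$\alpha\cdot\beta=\gamma\iff\alpha=[\gamma/\beta]\iff\beta=[\alpha\backslash\gamma].\tag{1}$$

Let $v\circ_d\xi$ denote $v\cdot\xi$ when $d$ is $/$, and $\xi\cdot v$ otherwise.

The *level* of a value is defined by $\lambda(\alpha)=0$ for primitive $\alpha$, $\lambda(\gamma/\beta)=\lambda(\beta)+1$ and $\lambda(\alpha\backslash\gamma)=\lambda(\alpha)-1$. Thus

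$$\text{if }\alpha\cdot\beta\text{ is defined, then }\lambda(\alpha)=\lambda(\beta)+1.\tag{2}$$

**Lemma 1** *If $A\vdash B$, then $[A]=[B]$.*

**Proof:** For a tree $\Gamma$, let $[\Gamma]$ be the product of the values of its leaves, bracketed as in $\Gamma$. We show by induction on derivations that $\Gamma\vdash A$ implies that $[\Gamma]$ is defined and equals $[A]$. Axioms are immediate. For $/R$, the equality $[\Gamma]\cdot[B]=[A]$ gives $[\Gamma]=[A/B]$ by (1). For $/L$, the equality $[\Gamma]=[A]$ gives $[B/A]\cdot[\Gamma]=[B]$ by (1), so the rule replaces a leaf by a subtree of the same value. The same is true of cut. The other rules are symmetric. ■

A type is *flat* if it is primitive, or is $u|_d\xi$ with $u$ flat and $\xi$ a value. Every value is flat.

**Lemma 2 (Joins)** *Let $\mathcal T$ be a finite set of flat types of value $\alpha$. One can compute in polynomial time a type $J$ such that $\alpha\vdash J$, and $t\vdash J$ for all $t\in\mathcal T$.*

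**Proof:** First, $[t]\vdash t$ for every flat $t$. Indeed, if $t=u/\xi$, then $[t]\cdot\xi=[u]$, so $([t],\xi)\vdash[u]$. We have $[u]\vdash u$ by induction, and we conclude by cut and $/R$. The case of $\backslash$ is symmetric.

We construct $J$ by induction on the greatest number of arguments of a member of $\mathcal T$. A primitive member equals $\alpha$ and needs no attention. Consider a compound member $t=u|_d\xi$, and put $\gamma=[u]$. Since $\alpha\circ_d\xi=\gamma$, one of the following holds:

1. $\alpha=\gamma|_d\xi$;
2. $t=u/(\alpha\backslash\gamma)$ or $t=(\gamma/\alpha)\backslash u$.

All members of the first kind have the same $d,\gamma,\xi$. If there are any, let $J'$ be given by induction for their types $u$, and start with $J=J'|_d\xi$. Otherwise start with $J=\alpha$. In both cases $\alpha$ and the members of the first kind derive $J$.

Now take the members of the second kind in turn. For $t=u/(\alpha\backslash\gamma)$, replace $J$ by $J^*=u/(J\backslash\gamma)$. We have $J\vdash J^*$ because $\gamma\vdash u$, and $t\vdash J^*$ because $\alpha\vdash J$. For $t=(\gamma/\alpha)\backslash u$, use $(\gamma/J)\backslash u$.

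Each stage makes at most one recursive call and adds $O(|\mathcal T|)$ connectives, so the time is polynomial. ■

### 1.2.3 From chains of values to *NL* grammars

**Definition.** A *chain* with pattern $d_1\cdots d_r$, where $r\ge0$, is a sequence of values $(v_0,\xi_1,v_1,\dots,\xi_r,v_r)$ with $v_{i-1}\circ_{d_i}\xi_i=v_i$. We say that $v_i$ is at *position* $i$ and $\xi_i$ is in *slot* $i$. A *$k$-valued chain lexicon* gives each word at most $k$ chains.

A chain of $w$ *accepts* $F=w(d_1F_1,\dots,d_jF_j)$ if its pattern begins with $d_1\cdots d_j$ and $\xi_i\in\mathrm{Val}(F_i)$ for all $i\le j$. Here $\mathrm{Val}(F)$ is, recursively, the set of the values $v_j$ of the chains that accept $F$. In particular $|\mathrm{Val}(F)|\le k$.

The lexicon *covers* a sample if each member is accepted by a chain with $j=r$ and $v_r=S$. This can be tested in polynomial time.

**Theorem 3** *A sample is generated by a $k$-valued NL grammar iff it is covered by a $k$-valued chain lexicon. Each can be computed from the other in polynomial time.*

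**Proof:** Write a lexical type as $A_0$, where $A_{i-1}=A_i|_{d_i}B_i$ and $A_r$ is primitive. By (1), the sequence $([A_0],[B_1],[A_1],\dots,[A_r])$ is a chain. By Lemma 1 and induction on $F$, whenever $F$ receives the type $A_j$ from this lexical type, the chain accepts $F$. If $A_j=S$, then $j=r$. So these chains cover every generated structure.

Conversely, for each chain put $t_r=v_r$ and $t_{i-1}=t_i|_{d_i}\xi_i$. These types are flat, and $[t_i]=v_i$ by (1). For each value $\alpha$ in the lexicon, apply Lemma 2 to all the types $t_i$ of value $\alpha$, from all chains, and call the result $J_\alpha$. Put $t'_r=v_r$ and $t'_{i-1}=t'_i|_{d_i}J_{\xi_i}$, and replace the chain by the type $t'_0$.

Since $\xi_i\vdash J_{\xi_i}$, monotonicity gives $t'_i\vdash t_i$, hence $t'_i\vdash J_{v_i}$. By induction on $F$, a structure with $j$ arguments that is accepted by the chain receives the type $t'_j$. Covered structures therefore receive $S$. ■

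**Example 1** Consider the structures $g(w(o,\dots,o))$ with $0,1,\dots,r$ copies of $o$. They are covered by the chains $(S\backslash S)$ for $o$, $(S,S\backslash S,S,\dots,S\backslash S,S)$ for $w$, and $(S/S,S,S)$ for $g$. So $\kappa=1$. For $r=1$ the construction gives

$$o\mapsto S\backslash S,\qquad w\mapsto S/(S\backslash S),\qquad g\mapsto S/(S/(S\backslash S)).$$

In an *AB* grammar, one type of $g$ and one type of $w$ serve at most one of these structures. Such a grammar needs at least $\sqrt{r+1}=\Omega(n^{1/4})$ types for some word.

## 1.3 An algorithm with polylogarithmic ambiguity

### 1.3.1 Background: what *RGC* checks

For a word $w$, let $\mathrm{Pat}(w)$ consist of the patterns of the members of $D$ with head $w$, together with the prefix-maximal patterns among all phrases with head $w$. Put $\mathrm{pat}(D)=\max_w|\mathrm{Pat}(w)|$.

We call $D$ *coherent* if $\mathrm{pat}(D)=1$. This means that the patterns of each word are prefixes of a longest one, and that members of $D$ use the longest one.

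*RGC* gives the head of each phrase a type with the pattern of that phrase. Its arguments are fresh variables, and its result is $S$ for a member of $D$ and a fresh variable otherwise. The algorithm then unifies the types of each word, and does not test its constraints. No variable occurs twice in these types, so *RGC* succeeds exactly on the coherent samples.

**Property 4** *We have $\mathrm{pat}(D)\le\kappa(D)$. Moreover, $D$ can be made coherent in polynomial time by splitting each word into at most $\mathrm{pat}(D)$ copies.*

**Proof:** Fix a lexicon that covers $D$. For each pattern in $\mathrm{Pat}(w)$ choose a chain that accepts a phrase with this pattern. For the pattern of a member of $D$, choose a chain with exactly that pattern. If two distinct patterns had the same chain, one would be a proper prefix of the other. The shorter one, not being maximal, would belong to a member of $D$, and its chain would be too short for the longer one. This proves the inequality.

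For the second claim, index the head of each phrase by a pattern in $\mathrm{Pat}(w)$ that extends the pattern of the phrase. For a member of $D$, use its own pattern. ■

### 1.3.2 A triangle of values

Let $D$ be coherent, of size $n\ge2$. We build a small set of values in which the value of a node can be split into values for its two daughters. The splitting will behave like a balanced walk along every path of $D$, and so will stay within the set. Put

$$h=\lceil\log_2n\rceil,\qquad\Delta=240h^2,\qquad R=1+(h+1)\Delta,\qquad H=6h\Delta .$$

Note that $2R+\Delta<H$.

**Paths.** Let $d_1\cdots d_r$ be the longest pattern of a word $w$, and extend it with $H$ further directions $/$. The *spine* of $w$ descends through positions $r+H,\dots,1,0$. Position $i-1$ is the left daughter of position $i$ if $d_i$ is $/$, and the right daughter otherwise. The other daughter is slot $i$. In a phrase $w(d_1F_1,\dots,d_jF_j)$, position $i\le j$ corresponds to the node $w(d_1F_1,\dots,d_iF_i)$, and slot $i$ to $F_i$.

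A *path* is a downward path in a member of $D$ or along a spine. Its steps are coded by $s_i=1$ for left and $s_i=-1$ for right.

**Lemma 5** *One can compute in polynomial time signs $\rho_1,\dots,\rho_H\in\{1,-1\}$ such that $\bigl|\sum_{i\le b}\rho_is_i\bigr|\le\Delta$ for every path $s_1\cdots s_b$ with $b\le H$.*

**Proof:** A path is determined by its length and its lower end. There are at most $3n+nH\le2nH$ lower ends, hence at most $2nH^2$ conditions. For random signs, the Chernoff bound shows that some condition fails with probability at most

$$4nH^2e^{-\Delta^2/2H}=4nH^2e^{-20h}<1/2 .$$

The method of conditional expectations, applied to the sum over all paths of $\cosh\bigl(\frac{\Delta}{H}\sum\rho_is_i\bigr)$, finds suitable signs deterministically (Spencer (1977), Alon and Spencer (2008)). ■

**States.** A *state* is a triple $(\sigma,a,b)$ with $\sigma=\pm1$, $0\le a\le R$ and $0\le b\le H$. Its *height* is $2a+b$, and it is *final* if $a=0$. Its value is

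$$U^\sigma_{a,b}=\begin{cases}S&\text{if }a=0\text{ or }b=0,\\ [\,U^\sigma_{a,b-1}\,/\,U^\sigma_{a-1,b}\,]&\text{if }a,b\ge1\text{ and }\sigma\rho_b=1,\\ [\,U^\sigma_{a-1,b}\,\backslash\,U^\sigma_{a,b-1}\,]&\text{if }a,b\ge1\text{ and }\sigma\rho_b=-1.\end{cases}$$

A non-final state with $b<H$ has a left and a right *successor*. They are $(\sigma,a,b+1)$ and $(\sigma,a-1,b+1)$, in this order if $\sigma\rho_{b+1}=1$, and in the opposite order otherwise. By (1), the value of the state is the product of the values of its left and right successors.

**Runs.** A *run of rank $a$*, where $1\le a\le R$, puts a state $(\sigma,a,0)$ on the first node of a path. At each step it takes the successor on the side of that step. It stops at a final state or at the end of the path.

Step $i$ changes the height by $\sigma\rho_is_i$. By Lemma 5, the height stays within $\Delta$ of $2a$. Since $b$ is at most the height and $2R+\Delta<H$, a run has fewer than $H$ steps.

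**Excursions.** For $1\le e\le r+H$, the *excursion* $E(\sigma,a,e)$ of $w$ is the run down the spine that starts with $(\sigma,a,0)$ at position $e$. When it steps from position $i$ to $i-1$, it *occupies* slot $i$ and puts the other successor there.

For each $e$, one of the two excursions $E(\pm1,1,e)$ reaches a final state in one step. We call it *idle*.

An excursion starts at the value $S$, and ends at the value $S$ unless it ends at position 0. So any family of excursions that occupy disjoint sets of slots defines a chain, once the remaining slots are filled with idle excursions.

### 1.3.3 The algorithm

**Algorithm, computing an *NL* grammar for $D$**

1. Split words as in Property 4, so that the sample is coherent.
2. Compute the signs of Lemma 5 and the values of all states.
3. Give each word, with longest pattern of length $r$, the *idle chain* made of idle excursions on slots $1,\dots,r$.
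4. For each $\sigma$, rank $a$, residue $e_0$ modulo $H$, index $0\le u\le h$ and bit $y$, give the word one more chain, on slots $1,\dots,r+H$. It is defined by the excursions $E(\sigma,a,e)$ such that $e\equiv e_0 \pmod H$ and bit $u$ of $\lfloor e/H\rfloor$ equals $y$.
5. Convert the chains into types by Theorem 3, and give each original word the types of all its copies.

The excursions of a chain in step 4 are disjoint, because each has fewer than $H$ steps.

**Theorem 6 (Upper bound)** *On a sample $D$ of size $n\ge2$, the algorithm runs in polynomial time. It returns an NL grammar that generates $D$ and has $\mathrm{pat}(D)\cdot O(\log^7n)$ types per word. This number is $\kappa(D)\cdot O(\log^7n)$, and it is $O(\log^7n)$ whenever RGC succeeds on $D$.*

**Proof:** Each copy of a word receives at most $1+4RH(h+1)=O(h^7)$ chains, and all steps are polynomial. It remains to show that these chains cover the coherent sample obtained in step 1.

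Step 4 has the following property.

> (∗) Let $E$ be an excursion of rank $a$, and let $s$ be a slot. Some chain contains $E$, has only idle excursions and excursions of rank $a$, and has slot $s$ occupied by $E$ or by an idle excursion.

Indeed, at most one excursion with the same sign, rank and residue as $E$ occupies $s$. If there is one and it differs from $E$, some bit of $\lfloor e/H\rfloor$ separates the two.

We use heavy and light arguments, in the manner of Sleator and Tarjan (1983). In each phrase with arguments, call one largest argument *heavy* and the others *light*. Let $\mathrm{ld}(F)$ be the number of light arguments that contain the phrase $F$, including $F$ itself. A light argument has at most half the leaves of its phrase, so $\mathrm{ld}(F)\le h$.

*Claim.* Suppose that a run of rank $a_0\le1+\mathrm{ld}(F)\Delta$, along a path of the sample, arrives at the phrase $F$ in state $(\sigma,a,b)$. Then $U^\sigma_{a,b}\in\mathrm{Val}(F)$.

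We use induction on the size of $F=w(d_1F_1,\dots,d_jF_j)$.

If $a=0$ or $b=0$, the required value is $S$, and we use the idle chain. Its state in slot $i\le j$ is reached by a run of rank 1 that starts at the mother of $F_i$. By induction, the chain accepts $F$.

Otherwise, let $s_1\cdots s_b$ be the path along the spine of $w$ from position $j+b$ to position $j$. Let $a'$ be $a$ plus the number of $i\le b$ with $\sigma\rho_is_i=-1$. Applying Lemma 5 to this path and to the given run, we get

$$2a'=(2a+b)-\sigma\sum_{i\le b}\rho_is_i\le2a_0+2\Delta .$$

Hence $a'\le1+(\mathrm{ld}(F)+1)\Delta\le R$. The excursion $E=E(\sigma,a',j+b)$ has the state $(\sigma,a,b)$ at position $j$.

Choose a chain by (∗), where $s$ is the slot of the heavy argument, or any slot if $j=0$. Consider a slot $i\le j$.

- If $E$ occupies it, its state is reached by continuing the given run down to $F_i$. That run has rank $a_0$, and $\mathrm{ld}(F_i)\ge\mathrm{ld}(F)$.
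- Otherwise the excursion that occupies it starts at a position at most $j$, because $E$ occupies slot $j+1$. Its state is thus reached by a run inside $F$. The rank of this run is 1 or $a'$, and it is 1 if $F_i$ is heavy. If $F_i$ is light, then $\mathrm{ld}(F_i)=\mathrm{ld}(F)+1$.

In each case the induction hypothesis applies to $F_i$. So the chain accepts $F$, and the claim follows.

Finally, the claim shows as in its first case that the idle chain accepts each member of the sample. By coherence, the member uses the whole chain, which ends in $S$. ■

## 1.4 Samples that need many types

A word with several types can use different ones in different occurrences. We give two constructions that constrain a lexicon despite this freedom. In each lemma, part (a) concerns an arbitrary $k$-valued chain lexicon. Part (b) concerns a *plan*, that is, a chain lexicon with one chain per word. Under a plan a structure has at most one value, its *planned value*.

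**Definition.** A *test* is a sequence $\vec X=d_1X_1,\dots,d_rX_r$ of structures with directions. A value $\alpha$ *reads* $\vec X$ if $(\cdots(\alpha\circ_{d_1}\xi_1)\cdots)\circ_{d_r}\xi_r$ is defined for some $\xi_i\in\mathrm{Val}(X_i)$.

Given tests $\vec X_1,\dots,\vec X_N$, take fresh words $w,e_1,\dots,e_{N-1}$. The *probes* for these tests are

$$T_c=w(\vec X_1,e_1,\dots,\vec X_{c-1},e_{c-1})\qquad(1\le c\le N).$$

**Lemma 7 (Probes)**

*(a) For all but at most $k$ indices $c$, every value in $\mathrm{Val}(T_c)$ reads $\vec X_c$.*

*(b) Suppose that under a plan $\alpha_c$ reads $\vec X_c$, for every $c$. Then the plan extends to the fresh words so that each $T_c$ has planned value $\alpha_c$.*

**Proof:** (a) For each chain of $w$, the indices of the probes that it accepts form an initial segment. Discard the last index of each segment. If $c$ remains, every chain that accepts $T_c$ also accepts $T_{c+1}$. The value that it gives to $T_c$ therefore reads $\vec X_c$.

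(b) Let $\gamma_c$ be the result of reading $\vec X_c$ from $\alpha_c$. Give $e_c$ the value $[\gamma_c\backslash\alpha_{c+1}]$. By (1), the product of $\gamma_c$ with this value is $\alpha_{c+1}$. The readings thus join into one chain for $w$. ■

**Definition.** Given structures $F_1,\dots,F_m$, take a fresh word $g$ and a prime $p$ with $m(k+1)\le p\le2m(k+1)$. Take a map $f:\mathbb Z_p\to\{1,\dots,m\}$ that attains each index at least $k+1$ times. The *agreement sample* for $F_1,\dots,F_m$ is

$$\{\,g(F_{f(u)},F_{f(u+v)},\dots,F_{f(u+(p-1)v)})\ :\ u,v\in\mathbb Z_p\,\}.$$

**Lemma 8 (Agreement)**

*(a) If the agreement sample is covered, the sets $\mathrm{Val}(F_i)$ have a common element.*

*(b) If all $F_i$ have the same planned value, the plan extends to $g$ so as to cover the agreement sample.*

**Proof:** (a) We use two-point sampling (Chor and Goldreich (1989)). Suppose that there is no common element. Fix a chain of $g$ with $p$ slots, and write their values as $\xi_0,\dots,\xi_{p-1}$. For each $s$ choose $i_s$ with $\xi_s\notin\mathrm{Val}(F_{i_s})$.

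For uniformly random $u,v$, let $Q$ count the indices $s$ with $f(u+sv)=i_s$. The chain accepts the corresponding structure only if $Q=0$. The events counted by $Q$ are pairwise independent. So $Q$ has mean $\mu\ge k+1$ and variance at most $\mu$, and Chebyshev's inequality gives $\Pr[Q=0]\le1/(k+1)$. Hence $k$ chains cannot cover the sample.

(b) Put the common value $\alpha$ in every slot, with $v_p=S$ and $v_{i-1}=[v_i/\alpha]$. ■

**Definition.** Given $K\ge1$, put $N=kK+1$ and take a word $o$. The *ladders of height $K$* are the structures $L_{c,j}$, for $1\le c\le N$ and $0\le j\le K$, defined as follows. We put $L_{c,0}=o$. For $j\ge1$, the structures $L_{1,j},\dots,L_{N,j}$ are the probes for the one-term tests $L_{1,j-1},\dots,L_{N,j-1}$. By induction, $L_{c,j}$ has at most $(2N)^j$ leaves.

**Lemma 9 (Ladders)**

*(a) Let $\Lambda$ be the set of the levels of the values in $\mathrm{Val}(o)$, so that $|\Lambda|\le k$. There is $c$ such that, for every $j$, all values in $\mathrm{Val}(L_{c,j})$ have their level in $\Lambda+j$.*

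*(b) Some plan gives every $L_{c,j}$ the value $\omega_j$, where $\omega_0=S$ and $\omega_j=S/\omega_{j-1}$.*

**Proof:** (a) Lemma 7(a) excludes at most $kK<N$ indices in all. For any remaining index, use (2) and induction on $j$.

(b) Apply Lemma 7(b), using $\omega_j\cdot\omega_{j-1}=S$. ■

**Theorem 10 (Lower bound)** *For all large $n$ there is a sample $D$ over two words, of size at most $n$, on which RGC succeeds and for which $\kappa(D)=\Omega(\log n/\log\log n)$.*

**Proof:** Take ladders of height $K=k$. For each $c$ take the agreement sample for $L_{c,0},\dots,L_{c,k}$, always with the same prime. The union of these samples has size $2^{O(k\log k)}$.

Suppose that a $k$-valued lexicon covers it, and choose $c$ by Lemma 9(a). By Lemma 8(a), some value $\alpha$ belongs to every $\mathrm{Val}(L_{c,j})$. Then $\Lambda$ contains the $k+1$ numbers $\lambda(\alpha)-j$ for $0\le j\le k$, a contradiction.

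Now identify all the words $g$ with one word, and all other words with a second word. This cannot decrease $\kappa$, since each original word can be given the types of its image. All directions are $/$, and the first word always has $p$ arguments, so the new sample is coherent. It remains to take $k$ as large as the size bound allows. ■

## 1.5 Hardness when a rigid grammar exists

### 1.5.1 The reduction

We reduce from 3-SAT. A truth assignment will be stored in the arguments of a single value, and each clause will inspect that same value. A lexicon with $k$ chains per word has a limited stock of values that can disturb this inspection. We exclude them by appending a password that none of them can read.

Fix a rational $0<\varepsilon<1/2$, and let $k\ge2$. Let $\Phi$ be a formula with $m$ variables and $m$ clauses of three literals each, repetitions being allowed. Put

$$q=\lceil k^\varepsilon\rceil,\qquad K=k^2q,\qquad N=kK+1,$$

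and let $t$ be the least integer with $q^t>13km^2$. A *password* is a sequence $\pi\in\{1,\dots,K\}^t$. Passwords are ordered lexicographically.

Take ladders of height $K$. The sample $D_{\Phi,k}$ is the union of samples $D_{c,j}$, for $1\le c\le N$ and $1\le j\le K$. These share only the words of the ladders. The sample $D_{c,j}$ is built as follows.

1. For each password, let $\vec W_\pi$ be the test $L_{c,\pi_1},\dots,L_{c,\pi_t}$.
2. Take fresh words $x_1,\dots,x_m$. For a literal $\ell$ on variable $i$, the test $\vec Y_\ell$ is $x_1,\dots,x_m$ with $x_i$ replaced by $L_{c,j}$ if $\ell$ is positive, and by $o$ if $\ell$ is negative.
3. For each clause $C$, written $\ell_0\vee\ell_2\vee\ell_4$, put $Z^5_{C,\pi}=o$. For $i=4,3,2,1,0$, let $(Z^i_{C,\pi})_\pi$ be the probes for the following tests, indexed by passwords:
$$/Z^{i+1}_{C,\pi},\ \vec Y_{\ell_i},\ \vec W_\pi\quad\text{if }i\text{ is even},\qquad\qquad\backslash Z^{i+1}_{C,\pi}\quad\text{if }i\text{ is odd}.$$
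4. For each $\pi$, put into $D_{c,j}$ the agreement sample for the $m$ structures $Z^0_{C,\pi}$.

The sample $D_{\Phi,k}$ is coherent. Since $K\le q^{1+2/\varepsilon}$, the number of passwords is

$$M=K^t\le(13k^2m^2)^{1+2/\varepsilon}.$$

Each $Z^0_{C,\pi}$ has at most $(M(m+t+2))^5(2N)^K$ leaves. There are $NKM$ agreement samples, each with a prime $p\le2m(k+1)$. So the size of $D_{\Phi,k}$ and the time needed to build it are at most

$$m^{O(1)}\cdot2^{O(k^{2+\varepsilon}\log k)},\tag{3}$$

where the constants depend only on $\varepsilon$.

### 1.5.2 Properties of the reduction

**Property 11** *If $\Phi$ is satisfiable, then $\kappa(D_{\Phi,k})=1$.*

**Proof:** Start with the plan of Lemma 9(b), and fix a satisfying assignment and a pair $c,j$. Give $x_i$ the value $\omega_j$ if variable $i$ is true, and $S$ otherwise.

Fix $\pi$. For a literal $\ell$, let $y_1,\dots,y_{m+t}$ be the planned values of the terms of $\vec Y_\ell,\vec W_\pi$, and put

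$$\beta_\ell=(\cdots(S/y_{m+t})\cdots)/y_1 .$$

This type contains no $\backslash$, so it is a value, and it reads $\vec Y_\ell,\vec W_\pi$. All true literals give the same value $\beta$. Put $\alpha=\beta/S$.

In a clause $C=\ell_0\vee\ell_2\vee\ell_4$, choose a true literal $\ell_s$. For $i=0,2,4$ define

$$(\zeta_i,\zeta_{i+1})=\begin{cases}(\alpha,\ [\alpha\backslash\beta_{\ell_i}])&\text{if }i<s,\\ (\beta_{\ell_i}/S,\ S)&\text{if }i\ge s.\end{cases}$$

Then $\zeta_0=\zeta_s=\alpha$ and $\zeta_5=S$. For even $i$ we have $\zeta_i\cdot\zeta_{i+1}=\beta_{\ell_i}$. For odd $i$, the product $\zeta_{i+1}\cdot\zeta_i$ is defined: it equals $\beta_{\ell_{i-1}}$ if $i<s$, and $\beta_{\ell_{i+1}}$ if $i>s$.

Make these choices for every $\pi$, and apply Lemma 7(b) for $i=4,\dots,0$. This gives $Z^i_{C,\pi}$ the planned value $\zeta_i$. Since $\zeta_0=\alpha$ does not depend on $C$, Lemma 8(b) completes a plan that covers the sample. Theorem 3 turns it into a rigid grammar. ■

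**Property 12** *If $\kappa(D_{\Phi,k})\le k$, then $\Phi$ is satisfiable.*

**Proof:** Fix a $k$-valued chain lexicon that covers the sample. For a compound value, write $\nu(\gamma|_d\xi)=\gamma$ and $\delta(\gamma|_d\xi)=\xi$. Whenever $\alpha\cdot\beta$ is defined, we have $\beta=\delta(\alpha)$ or $\alpha=\delta(\beta)$.

*Choice of $c$ and $j$.* Take $c$ from Lemma 9(a). The set $\Lambda-\Lambda$ has at most $k^2<K$ elements, so some $j\in\{1,\dots,K\}$ lies outside it. Comparing levels gives

$$\mathrm{Val}(o)\cap\mathrm{Val}(L_{c,j})=\emptyset.\tag{4}$$

We work in $D_{c,j}$ from now on.

*Choice of $\pi$.* A given value reads $\vec W_\pi$ for at most $k^{2t}$ passwords. Indeed, suppose that the reading has reached the value $v$, and continues with $\xi\in\mathrm{Val}(L_{c,i})$. By (2) and Lemma 9(a), $\lambda(v)-1-i\in\Lambda$. This leaves at most $k$ choices for $i$, then at most $k$ choices for $\xi$, and these determine the next value.

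Let $V$ be the union of the value sets of $x_1,\dots,x_m,o,L_{c,j}$. Let $\mathcal B$ consist of those of the following values that are defined:

$$\nu^s(\xi)\quad(\xi\in V,\ 1\le s\le m),\qquad\qquad\nu^{m+1}(\delta^s(\gamma))\quad(\gamma\in\mathrm{Val}(o),\ 0\le s\le4).$$

Then $|\mathcal B|\le km(m+2)+5k\le8km^2$. Exclude the passwords $\pi$ such that a member of $\mathcal B$ reads $\vec W_\pi$. Exclude also the exceptions of Lemma 7(a) for the $5m$ families of probes in step 3. The number of excluded passwords is at most

$$8km^2k^{2t}+5km\le13km^2k^{2t}<K^t .$$

Fix a password $\pi$ that remains.

*Passing a literal.* Say that $\beta$ *passes* $\ell$ if it reads $\vec Y_\ell,\vec W_\pi$. Write the first $m$ steps of such a reading as $v_0=\beta$ and $v_{i-1}\cdot\xi_i=v_i$. Then $v_m$ reads $\vec W_\pi$, so $v_m\notin\mathcal B$.

Suppose that $\xi_i=v_{i-1}\backslash v_i$ for some $i\le m$, and take the last such $i$. Then $v_m=\nu^{m-i+1}(\xi_i)\in\mathcal B$, which is impossible. So every step has $v_{i-1}=v_i/\xi_i$. This has two consequences:

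- (i) $\nu^m(\beta)$ is defined and is not in $\mathcal B$;
- (ii) if $\ell$ is on variable $i$, then $\delta(\nu^{i-1}(\beta))$ lies in $\mathrm{Val}(L_{c,j})$ when $\ell$ is positive, and in $\mathrm{Val}(o)$ when $\ell$ is negative.

By (ii) and (4), no value passes both a literal and its negation.

*The clauses.* By Lemma 8(a), some $\alpha$ belongs to $\mathrm{Val}(Z^0_{C,\pi})$ for every clause $C$. We show that $\nu(\alpha)$ is defined and passes a literal of each clause.

Fix $C=\ell_0\vee\ell_2\vee\ell_4$. Five applications of Lemma 7(a) give values $\zeta_0=\alpha,\zeta_1,\dots,\zeta_5$ with $\zeta_i\in\mathrm{Val}(Z^i_{C,\pi})$. For even $i$, the product $\zeta_i\cdot\zeta_{i+1}$ is defined and passes $\ell_i$. For odd $i$, the product $\zeta_{i+1}\cdot\zeta_i$ is defined.

Let $i$ be the last index with $\zeta_i=\alpha$. By (2), the values with odd index have level $\lambda(\alpha)-1$, so $i$ is even. Thus $\beta=\alpha\cdot\zeta_{i+1}$ passes $\ell_i$. Either $\alpha=\beta/\zeta_{i+1}$ or $\zeta_{i+1}=\alpha\backslash\beta$.

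Suppose that $\zeta_{i+1}=\alpha\backslash\beta$, so that $\delta(\zeta_{i+1})=\alpha$. We show, for $r=i+1,\dots,5$, that $\zeta_{i+1}=\delta^s(\zeta_r)$ for some $s\le r-i-1$. For $r=i+1$ take $s=0$. To pass from $r$ to $r+1$, there are two cases.

- If $\zeta_r=\delta(\zeta_{r+1})$, use $s+1$.
- If $\zeta_{r+1}=\delta(\zeta_r)$, then $s\ge1$, since $s=0$ would give $\zeta_{r+1}=\alpha$. Use $s-1$.

Hence $\beta=\nu(\delta^s(\zeta_5))$ with $s\le4$ and $\zeta_5\in\mathrm{Val}(o)$. So $\nu^m(\beta)$ is undefined or lies in $\mathcal B$, contrary to (i).

Therefore $\alpha=\beta/\zeta_{i+1}$, and $\nu(\alpha)=\beta$ passes $\ell_i$. The literals passed by $\nu(\alpha)$ contain no complementary pair and meet every clause. So $\Phi$ is satisfiable. ■

**Theorem 13 (Hardness)** *Let $0<\varepsilon<1/2$, and let the alphabet be part of the input. It is NP-hard to distinguish samples with $\kappa(D)=1$ from samples of size $n$ with $\kappa(D)>(\log n)^{1/2-\varepsilon}$. For each constant $k$, it is also NP-hard to distinguish $\kappa(D)=1$ from $\kappa(D)>k$. Both statements hold for samples on which RGC succeeds.*

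**Proof:** For constant $k\ge2$, use (3) and Properties 11 and 12. The case $k=1$ follows from the case $k=2$.

For the first statement we may decrease $\varepsilon$ to a rational number. Take $k=\lceil(\log m)^{1/(2+2\varepsilon)}\rceil$. Then (3) is polynomial in $m$, so $\log n=O(\log m)$. Since $1/(2+2\varepsilon)>1/2-\varepsilon$, we have $k\ge(\log n)^{1/2-\varepsilon}$ for all large $m$. ■

**Corollary 14 (Consistent learning)** *Consider learners of rigid NL grammars from FA structures, over arbitrary finite alphabets, whose conjectures are NL grammars. Let $n$ be the size of the data read.*

*(1) Some consistent polynomial learner uses $O(\log^7n)$ types per word and converges to a rigid grammar.*

*(2) Unless P = NP, no consistent polynomial learner uses at most $(\log n)^{1/2-\varepsilon}$ types per word for all large $n$, where $0<\varepsilon<1/2$.*

**Proof:** (1) There is a computable learner $\phi$ that converges to a rigid grammar for each language of the class (Béchet and Foret (2003)). We delay it, as in Pitt (1989). Given $i$ examples, simulate $\phi$ on their successive prefixes for $i$ steps in all. If the last completed conjecture is rigid and generates all the examples, output it. This test is polynomial, because derivability in *NL* is (Aarts and Trautwein (1995)).

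In all other cases output the grammar of Theorem 6. The data are coherent by Property 4, so this grammar has $O(\log^7n)$ types per word. From some point on, the output is always the limit of $\phi$.

(2) Give the learner a sample from Theorem 13, and stop it at its time bound. Convert its output, if any, into a chain lexicon. Accept if this lexicon covers the sample and has at most $(\log n)^{1/2-\varepsilon}$ chains per word.

If $\kappa(D)=1$, the sample begins an enumeration of a language in the class, so we accept. If $\kappa(D)$ exceeds the bound, Theorem 3 shows that we reject. This decides an NP-hard problem in polynomial time. ■

## 1.6 Conclusion and remarks

Over arbitrary alphabets, and unless P = NP, the constraints of *RGC* cannot be replaced in polynomial time by any bounded amount of lexical ambiguity. Polylogarithmic ambiguity is enough to generate the sample. By Example 1, this upper bound has no counterpart for *AB* grammars.

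The grammar of Theorem 6 contains the sample, but need not have the same language as the output of *RGC*. Theorem 13 makes no claim for a fixed alphabet. Both lower bounds use the level equation (2), which relies on the absence of product.

The exponents remain to be determined. The largest value of $\kappa$ on coherent samples of size at most $n$ lies between $\Omega(\log n/\log\log n)$ and $O(\log^7n)$. Unless P = NP, the best polynomial-time approximation ratio for $\kappa$ is at least $(\log n)^{1/2-\varepsilon}$ for every $\varepsilon>0$, and it is $O(\log^7n)$.
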